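\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\mix}[1]{\langle #1\rangle}

\title{Iterated Elimination of Dominated Mixed Strategies\\ and the Independence Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echenique and Friedenberg show that, under expected utility, iterated elimination of dominated mixed strategies ends at most one round after its pure-strategy counterpart. This paper classifies the worst-case lag for every profile of continuous, non-trivial preferences, in finite games whose outcomes are lotteries. The answer depends only on how many players violate the independence axiom. With one violator, the lag is finite but unbounded. With two, whatever their violations, there is a $3\times3$ game in which the pure procedure stops after one round and the mixed procedure never stops. So a continuous preference is expected utility if and only if the mixed procedure terminates in all finite games with lottery outcomes between players who share it. For smooth preferences over finitely many prizes, non-termination occurs on an open set of games. Rationalizability obeys the same trichotomy with a different dividing line: when preferences are strictly increasing in first-order stochastic dominance, what counts is the number of players who sometimes strictly prefer to randomize.
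\end{abstract}

\section{Introduction}

Rounds of iterated dominance are a standard measure of strategic reasoning. A researcher observes an action, finds the round at which it is eliminated, and concludes that the player's reasoning stopped short of that round. (See, e.g., \citealp{nagel}, \citealp{kneeland}.) If players choose mixed strategies, the observed action is only a draw from what was chosen. \citet{ef} show that the measure withstands this complication. In compact and continuous games, a mixture that survives $m$ rounds uses only actions that survive $m$ rounds, and the elimination of mixed strategies ends at most one round after the elimination of pure strategies. In particular, it ends in every finite game.

Their players maximize expected utility, and so never have a strict reason to randomize. Yet part of the evidence for stochastic choice suggests that people randomize on purpose \citep{ao}, and a leading explanation is that they violate the independence axiom \citep{machina,cdor}. Other well-known departures from expected utility, such as weighted utility \citep{chew} and disappointment aversion \citep{gul}, create no desire to randomize. One might expect them to be harmless here.

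For which preferences, then, does the mixed procedure stay close to the pure procedure? For which does it terminate at all?

We answer both questions for finite games whose outcomes are lotteries. We assume only that each player's preference is continuous and not completely indifferent. The answer depends on a single number, the number of players who violate independence. If there is none, the lag is at most one round, by the theorem of Echenique and Friedenberg. If there is exactly one, the lag is always finite but can be arbitrarily long. If there are two or more, the lag is infinite in some $3\times3$ game. (See Theorem \ref{thm:main}.) Thus no departure from expected utility is harmless, and finite termination can replace the independence axiom in the expected utility theorem. (See Corollary \ref{cor:vnm}.)

The proof rests on a decision problem that we call a relay. In a relay, an upper bound on the probability that the opponent plays a certain action becomes a tight upper bound on the probability that the player does so. We show that any violation of independence, however small or irregular, yields a relay that passes the bound on exactly. Two relays facing each other reproduce the beauty contest inside a $3\times3$ game. They also show how badly inference from actions can fail: an action that the pure procedure discards in the first round can have probability arbitrarily close to one under a mixture that survives every round. (See Proposition \ref{pro:contest}.)

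Two further results complete the picture. First, for smooth preferences over finitely many prizes, non-termination holds on an open set of games. (See Theorem \ref{thm:open}.) Second, rationalizability \citep{bernheim,pearce}, which differs from iterated dominance once independence is dropped, obeys the same trichotomy with a different dividing line. For strictly monotone preferences over money, the line is a strict preference for randomization. (See Theorem \ref{thm:rat}.)

Our model of play is that of \citet{crawford}, who studies equilibrium without independence. \citet{epstein} and \citet{chenluo} study rationalizability under general preferences, and \citet{calford} shows how the rationalizable set varies with a preference for randomization. Particular non-terminating procedures in finite games are known. \citet{liumac} give $2\times2$ games with payoff shocks in which bounds on action frequencies converge only in the limit. In psychological games, too, elimination can go on forever, and it matters whether one or both players have belief-dependent utility. (See \citealp{jagauperea} and also \citealp{mourmans}.) So it is no surprise that \emph{some} non-linear preference defeats termination. What is new, to our knowledge, is that \emph{every} violation of independence does, together with the resulting classification.

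\section{Setup and definitions}

For a finite set $X$, let $\Delta(X)$ be the simplex of probability distributions on $X$. We identify each element of $X$ with the corresponding vertex.

\paragraph{Preferences} Let $L$ be a convex subset of a real vector space, and call its elements lotteries. The leading case is the set of finitely supported distributions over some prizes.\footnote{Outside Section \ref{sec:robust}, the theorems use only the convexity of $L$. So they also cover ambiguity-sensitive preferences over acts, with mixtures taken state by state.} A \textbf{preference} is a non-constant function $V:L\to\mathbb R$ that is continuous on the convex hull of each finite subset of $L$. Only the ranking induced by $V$ will matter. The preference satisfies \textbf{independence} if, for all $p,q,r\in L$ and $\alpha\in(0,1)$,
\[
V(p)>V(q)\quad\text{if and only if}\quad V(\alpha p+(1-\alpha)r)>V(\alpha q+(1-\alpha)r).
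\]
This holds exactly when $V$ ranks $L$ as some affine function does, i.e., when it is an expected utility preference \citep{hm}.

\paragraph{Game} There are $I\geq2$ players, with preferences $V_1,\ldots,V_I$. A \textbf{finite game} gives each player $i$ a finite strategy set $S_i$ and her own outcome function $g_i:S\to L$, where $S=\prod_jS_j$. Extend $g_i$ to distributions on $S$ by averaging. Player $i$'s payoff from a mixed profile is
\[
u_i(\sigma_i,\sigma_{-i})=V_i\big(g_i(\sigma_i,\sigma_{-i})\big).
\]
So a player commits to her mixture and evaluates the overall lottery that results. Say that $\rho_i$ \textbf{beats} $\sigma_i$ at $\sigma_{-i}$ if $u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i})$.

\paragraph{Iterated Elimination of Dominated Strategies} The two procedures are those of \citet{ef}, applied to these payoffs.

\begin{definition}
The \textbf{pure procedure} starts from $S_i^0=S_i$. It obtains $S_i^{m+1}$ from $S_i^m$ by removing each $s_i$ for which a single $\rho_i\in\Delta(S_i^m)$ beats $s_i$ at every $s_{-i}\in S_{-i}^m$.
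\end{definition}

\begin{definition}
The \textbf{mixed procedure} starts from $\Sigma_i^0=\Delta(S_i)$. It obtains $\Sigma_i^{m+1}$ from $\Sigma_i^m$ by removing each $\sigma_i$ for which a single $\rho_i\in\Sigma_i^m$ beats $\sigma_i$ at every $\sigma_{-i}\in\Sigma_{-i}^m$.
\end{definition}

\noindent The sets $\Sigma_i^m$ are non-empty and compact. Moreover, $\Sigma_i^{m+1}$ depends only on $\Sigma_{-i}^m$:
\begin{equation}\label{eq:global}
\Sigma_i^{m+1}=\{\sigma_i\in\Delta(S_i):\text{no }\rho_i\in\Delta(S_i)\text{ beats }\sigma_i\text{ at every }\sigma_{-i}\in\Sigma_{-i}^m\}.
\end{equation}
(See Lemma \ref{lem:global}.) We use this form throughout.

\paragraph{Termination} A procedure \textbf{terminates at $M$} if $M$ is the least number such that nothing is removed after round $M$. The pure procedure always terminates.\footnote{Without independence, it can remove all of a player's pure strategies, in which case we stop it. This does not happen in any game constructed below.} The \textbf{lag} of a game is the round at which the mixed procedure terminates minus the round at which the pure procedure terminates. It is infinite if the mixed procedure does not terminate.

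\section{Motivating example}

There are three prizes, $0$, $2$ and $3$. Two players share the preference
\[
V(p)=3-2p(0)^2-\big(p(0)+p(2)\big)^2,
\]
which is the expected maximum of two independent draws from $p$. This is a rank-dependent preference \citep{quiggin,yaari}, and it is strictly increasing in first-order stochastic dominance. Consider the symmetric game below. Each cell lists the row player's probabilities of the three prizes, in eighths.
\[
\begin{array}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{A}&\multicolumn{1}{c}{D}\\ \cline{2-3}
A&(2,2,4)&(3,0,5)\\ \cline{2-3}
D&(0,6,2)&(1,4,3)\\ \cline{2-3}
\end{array}
\]
If a player chooses $D$ with probability $x$ and her opponent does so with probability $y$, she receives the lottery $\frac18[(2,2,4)+(2x-y)(-1,2,-1)]$. Her payoff is
\[
\tfrac{21}{8}-\tfrac{3}{64}(2x-y)^2.
\]

The mixture $x=\frac12$ beats $D$ at both columns, while $A$ is a best reply to $A$. So the pure procedure terminates at $1$, leaving only $A$.

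Now suppose the opponent is confined to $y\in[0,a]$. Each $x\leq a/2$ is a best reply to $y=2x$. Each $x>a/2$ is beaten throughout by $a/2$. Hence $\Sigma_i^m=\{x:x\leq2^{-m}\}$, and the mixed procedure never terminates. It is the beauty contest in which each player tries to guess half of the other's number.

The example uses two special features of $V$: the player strictly prefers to randomize, and her best reply moves smoothly with $y$. A general violation of independence offers neither. Under weighted utility or disappointment aversion, for instance, $V$ is constant or strictly monotone along every segment. Then there is always a pure best reply, and a player with two strategies retains either one pure strategy or all her mixtures. With only three possible surviving sets, a two-player procedure must terminate. For such preferences, any counterexample needs at least three strategies per player. We will see that three always suffice.

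\section{Main result}

\begin{theorem}\label{thm:main}
Fix continuous, non-constant preferences $V_1,\ldots,V_I$, with $I\geq2$, and consider finite games with outcomes in $L$. Let $N$ be the number of players who violate independence.
\begin{enumerate}
\item\label{it:zero} If $N=0$, the lag is $0$ or $1$ in every game.
\item\label{it:one} If $N=1$, the lag is finite in every game. But, for each $n$, there is a game in which the pure procedure terminates by round $2$ and the mixed procedure does not terminate before round $n$.
\item\label{it:two} If $N\geq2$, there is a game in which the pure procedure terminates at $1$ and the mixed procedure does not terminate. In it, two players have three strategies each and any others have one.
\end{enumerate}
\end{theorem}

\noindent Part \ref{it:zero} is Theorem 1 of \citet{ef}, restricted to finite games. Parts \ref{it:one} and \ref{it:two} are proved below. When the two violators have the same preference, the game in part \ref{it:two} is symmetric. This gives a characterization of expected utility.

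\begin{corollary}\label{cor:vnm}
For a continuous preference $V$ on $L$, the following are equivalent:
\begin{enumerate}
\item $V$ is an expected utility preference.
\item The lag is at most $1$ in every finite game with outcomes in $L$ among players with preference $V$.
\item The mixed procedure terminates in every symmetric $3\times3$ game with outcomes in $L$ between two players with preference $V$.
\end{enumerate}
\end{corollary}

\begin{remark}
\citet{ef} also characterize the mixed procedure by two others, grandfather dominance and support dominance, which test mixtures only against pure strategies. Both terminate in every finite game, since the sets of pure strategies they use eventually stop changing. So both characterizations fail whenever $N\geq2$.
\end{remark}

\subsection{An auxiliary decision problem}

Consider one player, with preference $V$. She faces a $3\times3$ matrix $g$ of lotteries whose rows and columns are both labeled $A,B,D$. Let $T=\Delta(\{A,B,D\})$. We regard $g$ as a map $T\times T\to L$ that is affine in each argument; every such map comes from a matrix. The first argument, $\sigma$, is the player's mixture. The second, $\omega$, is a mixture of columns. For $y\in[0,1]$, write
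\[
\mix{y}=(1-y)A+yD.
\]
Say that $\sigma$ is \textbf{dominated against} $\Omega\subseteq T$ if a single $\rho\in T$ beats it at every $\omega\in\Omega$. Write $U(\Omega)$ for the set of $\sigma\in T$ that are not dominated against $\Omega$.

\begin{definition}
The matrix $g$ is a \textbf{relay} with transfer function $F:[0,1]\to[0,1]$ if, for each $y\in[0,1]$,
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item\label{R1} every $\sigma$ with $\sigma(D)>F(y)$ is dominated against $\{\omega\in T:\omega(D)\leq y\}$, and
\item\label{R2} neither $B$ nor $\mix{F(y)}$ is dominated against $\{B,\mix y\}$.
\end{enumerate}
The relay is \textbf{exact} if $F(y)=y$ for all $y$.
\end{definition}

Say that a set $\Omega\subseteq T$ has \textbf{height} $y$ if
\[
\{B,\mix y\}\subseteq\Omega\subseteq\{\omega\in T:\omega(D)\leq y\}.
\]
Since $U(\Omega)$ grows with $\Omega$, a relay has the following property:
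\begin{equation}\label{eq:height}
\text{if $\Omega$ has height $y$, then $U(\Omega)$ has height $F(y)$.}
\end{equation}
For a general preference, we will not know the shape of the surviving sets. Property \eqref{eq:height} lets us track them by one number.

\begin{proposition}\label{pro:relay}
Every preference that violates independence admits an exact relay.
\end{proposition}

\subsection{Termination}

We first derive Theorem \ref{thm:main} from Proposition \ref{pro:relay}.

\begin{proposition}\label{pro:contest}
Suppose $V_1$ and $V_2$ violate independence, and fix $\lambda\in(0,1)$ and $\theta\in[0,1)$. There is a two-player game with $S_1=S_2=\{A,B,D\}$, symmetric if $V_1=V_2$, in which the pure procedure removes $D$ in round $1$ and
\[
\max\{\sigma_i(D):\sigma_i\in\Sigma_i^m\}=\theta+(1-\theta)\lambda^m\qquad\text{for all }i\text{ and }m.
\]
If $\theta=0$, the pure procedure terminates at $1$.
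\end{proposition}

\begin{proof}
Let $\hat g_i$ be an exact relay for $V_i$, with $\hat g_1=\hat g_2$ if $V_1=V_2$. Put $c=(1-\lambda)\theta$, and let $\pi:T\to T$ be the affine map with
\[
\pi(A)=\mix c,\qquad\pi(B)=B,\qquad\pi(D)=\mix{c+\lambda}.
\]
Then $\pi(\mix y)=\mix{c+\lambda y}$ and $\pi(\omega)(D)\leq c+\lambda\omega(D)$. So $\pi$ sends a set of height $y$ to a set of height $c+\lambda y$. Define the game by $g_i(s_i,s_{-i})=\hat g_i(s_i,\pi(s_{-i}))$.

The set $\Sigma_i^0=T$ has height $a_0=1$. By \eqref{eq:global}, \eqref{eq:height} and induction, $\Sigma_i^m$ has height $a_m$, where $a_{m+1}=c+\lambda a_m$. Thus $a_m=\theta+(1-\theta)\lambda^m$.

Since $c+\lambda<1$, \ref{R1} shows that the pure procedure removes $D$ in round $1$. If $\theta=0$, then $\pi$ fixes $A$ and $B$. By \ref{R2} with $y=0$, neither of them is ever removed.
\end{proof}

Each $\Sigma_i^m$ is closed and contains $\mix{a_k}$ for all $k\geq m$. So $\mix\theta$ survives every round, although it assigns probability $\theta$ to an action that fails the first round of the pure procedure. On the other hand, a researcher who could observe the mixture itself would be able to distinguish infinitely many levels with this one game.

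\begin{proof}[Proof of Theorem \ref{thm:main}]
In each construction, players other than $1$ and $2$ are given a single strategy. Part \ref{it:two} is then Proposition \ref{pro:contest} with $\theta=0$. It remains to prove part \ref{it:one}. Let player $1$ be the only violator.

\medskip
\noindent\emph{The lag is finite.} Fix $j\neq1$. Suppose $\rho_j$ beats $\sigma_j$ throughout $\Sigma_{-j}^m$, and let $\sigma_j'$ have the same support as $\sigma_j$. Write $\sigma_j'=\alpha\sigma_j+(1-\alpha)\nu_j$, with $\alpha\in(0,1)$ and $\nu_j\in\Delta(S_j)$. By independence, $\alpha\rho_j+(1-\alpha)\nu_j$ beats $\sigma_j'$ throughout $\Sigma_{-j}^m$. So membership in $\Sigma_j^{m+1}$ depends only on the support. Hence the decreasing sequence $(\Sigma_{-1}^m)_m$ takes finitely many values and is eventually constant. By \eqref{eq:global}, so is $(\Sigma_1^m)_m$.

\medskip
\noindent\emph{The lag is unbounded.} There is a segment of $L$ on which $V_2$ is strictly increasing. By choosing player $2$'s outcomes on that segment, we can make her rank mixed profiles by the expectation of any given function on $S$.\footnote{This is the binary lottery device of \citet{rothmalouf}.} Let $S_1=\{A,B,D\}$ and $S_2=\{B,0,1,\ldots,n\}$. Let strategy $k$ score $-(k/n-\mathbf 1\{s_1=D\})^2$, and let $B$ score the same as $0$. So player $2$ wants $k/n$ to be as close as possible to $\sigma_1(D)$. Player $1$ receives $\hat g(s_1,\pi(s_2))$, where $\hat g$ is an exact relay and $\pi:\Delta(S_2)\to T$ is affine with
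\[
\pi(B)=B,\qquad\pi(0)=A,\qquad\pi(k)=\mix{(k-1)/n}\quad\text{for }k\geq1.
\]

Neither procedure ever removes a strategy from $\{A,B\}\times\{B,0\}$. For player $1$, this is \ref{R2} with $y=0$. For player $2$, both $B$ and $0$ are best replies to $A$. By \ref{R1}, the pure procedure removes $D$ in round $1$. It then removes $1,\ldots,n$, and so terminates by round $2$.

Now suppose $\Sigma_1^m$ has height $k/n$, with $k\geq1$. Then $k\in\Sigma_2^{m+1}$, since $k$ is a best reply to $\mix{k/n}$. No member of $\Sigma_2^{m+1}$ puts weight on a number above $k$, since moving that weight to $k$ is an improvement throughout $\Sigma_1^m$. So $\pi(\Sigma_2^{m+1})$ has height $(k-1)/n$ and, by \eqref{eq:height}, so does $\Sigma_1^{m+2}$. Therefore $\Sigma_1^0,\Sigma_1^2,\ldots,\Sigma_1^{2n}$ are distinct. The mixed procedure does not terminate before round $2n-1\geq n$.
\end{proof}

\subsection{Construction of the relay}

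We show that every violation of independence contains one of three shapes, and then build a relay from each shape. In the next definition, $\phi$ is an affine map into $L$ and $h=V\circ\phi$.

\begin{definition}\label{def:shapes}
\mbox{}
\begin{enumerate}
\item A \textbf{hill} is a map $\phi$ on $[-1,1]$ such that $h(s)\leq h(0)$ for all $s$, with strict inequality for $s>0$.
\item A \textbf{valley} is a map $\phi$ on $[0,1+\eta]$, for some $\eta\in(0,1)$, such that $h(s)<h(0)=h(1)$ for $s\in(0,1)$ and $h$ is strictly decreasing on $[0,\eta]$.
\item A \textbf{fan} is a map $\phi$ on $[-1,1]\times[0,1]$ such that
\begin{enumerate}[label=\textup{(F\arabic*)},ref=\textup{(F\arabic*)}]
\item\label{F1} $h(v,x)\leq h(0,0)$ for $v\leq0$, with equality for $v=0$;
\item\label{F2} $h(\cdot,0)$ is strictly increasing on $[0,1]$; and
\item\label{F3} $h(v,x)<h(v,0)$ for $v>0$ and $x>0$.
\end{enumerate}
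\end{enumerate}
\end{definition}

\noindent A hill expresses a willingness to randomize and a valley an aversion to it. In a fan, a certain change of lottery is neutral at one level of utility and harmful just above that level.

\begin{lemma}\label{lem:nohill}
Suppose $V$ has no hill. Let $\phi:[0,1]\to L$ be affine and $h=V\circ\phi$.
\begin{enumerate}
\item\label{it:max} If $h$ attains its maximum in $(0,1)$, then $h$ is constant.
\item\label{it:shape} The minimizers of $h$ form an interval $[a,b]$. Moreover, $h$ is strictly decreasing on $[0,a]$ and strictly increasing on $[b,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $s_0\in(0,1)$ is a maximizer and $s_1$ is not. Reversing the interval if necessary, assume $s_1>s_0$. Take the last maximizer in $[s_0,s_1]$. A small interval centered there, once rescaled, is a hill. This proves part \ref{it:max}, which then applies to every subinterval.

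Let $a$ and $b$ be the first and last minimizers. By part \ref{it:max}, $h$ is constant on $[a,b]$. Suppose $s<s'\leq a$ and $h(s)\leq h(s')$. Since $h(s)>h(a)$, we have $s'<a$. Then $h$ is non-constant on $[s,a]$ and has an interior maximizer there, a contradiction. The argument for $[b,1]$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:shapes}
A preference that violates independence has a hill, a valley or a fan.
\end{lemma}

\begin{proof}
Suppose $V$ has no hill, and apply Lemma \ref{lem:nohill} to each segment of $L$.

First, suppose some segment has $0<a\leq b<1$. Choose a level strictly between $h(a)$ and $\min\{h(0),h(1)\}$. It is attained once in $(0,a)$ and once in $(b,1)$. Reparametrize so that these two points are $0$ and $1$. For small $\eta$, the result is a valley.

Second, suppose some segment has $0=a<b<1$, possibly after reversal. Reparametrize near $b$ so that $h$ is constant on $[-2,0]$ and strictly increasing on $[0,1]$. Then $(v,x)\mapsto\phi(v-x)$ is a fan.

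In the remaining case, $V$ is constant or strictly monotone on every segment. This is the betweenness property, and the next paragraph recovers its familiar geometry \citep{dekel}. Let $K$ be the convex hull of three lotteries $p,q,r$ at which independence fails. No affine function ranks $K$ as $V$ does. So $V$ is not constant on $K$, and $K$ is a non-degenerate triangle. Work in its plane and write $K^\circ$ for its interior.

Fix $z\in K^\circ$. Some point of $K$ is not indifferent to $z$, so $V$ is strictly monotone on a chord through $z$. Hence no indifference set has an interior point. Also, the points of $K^\circ$ strictly better than $z$, and those strictly worse, form two non-empty, disjoint, open, convex sets. They lie strictly on opposite sides of some line $\Lambda(z)$. So every point of $\Lambda(z)\cap K^\circ$ is indifferent to $z$. No other point of $K^\circ$ is, because the indifference set is convex and has empty interior. Thus, within $K^\circ$, the line $\Lambda(z)$ is the indifference set of $z$, all points on one side are better, and all points on the other side are worse.

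Suppose these lines were all parallel. Then, on $K^\circ$, $V$ would be a continuous one-to-one transformation of an affine function, and so a strictly monotone transformation of it. By Lemma \ref{lem:boundary}, an affine function would rank all of $K$ as $V$ does. So there are $z_0,z_1\in K^\circ$ whose lines are not parallel. They are not indifferent; say $V(z_1)>V(z_0)$. Put $z_c=z_0+c(z_1-z_0)$, and note that $V(z_c)$ is strictly increasing in $c$ as long as $z_c\in K$.

Choose a vector $d$ that is parallel to $\Lambda(z_0)$ and points to the worse side of $\Lambda(z_1)$. Take it so short that $z_c+d\in K^\circ$ for all $c\in[0,1]$. The continuous function $c\mapsto V(z_c+d)-V(z_c)$ is zero at $0$ and negative at $1$. Let $c^*$ be its last zero in $[0,1]$. For small $\eta\in(0,1-c^*)$, the map
\[
\phi(v,x)=z_{c^*+\eta v}+xd
\]
sends $[-1,1]\times[0,1]$ into $K^\circ$. The points with $v=0$ lie on $\Lambda(z_{c^*})$, and those with $v<0$ lie on its worse side. This gives \ref{F1}. Property \ref{F2} holds because $V(z_c)$ is strictly increasing. For $v>0$, the choice of $c^*$ gives $h(v,1)<h(v,0)$. So $h(v,\cdot)$ is strictly decreasing, which gives \ref{F3}.
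\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:relay}]
By Lemma \ref{lem:shapes}, there are three cases. In each, $g$ is the composition of $\phi$ with a map that is affine in $\sigma$ and in $\omega$ separately. So $g$ is a matrix of lotteries. Fix $y\in[0,1]$.

\medskip
\noindent\emph{A hill.} Let $g=\phi\circ\ell$, where
\[
\ell(\sigma,\omega)=\sigma(D)-\big(1-\sigma(B)\big)\omega(D)\in[-1,1].
\]
Since $\ell(B,\omega)=0$, strategy $B$ is a best reply to every $\omega$. Since $\ell(\mix y,\mix y)=0$, strategy $\mix y$ is a best reply to $\mix y$. This gives \ref{R2}. If $\sigma(D)>y\geq\omega(D)$, then $\ell(\sigma,\omega)>0$, and so $B$ beats $\sigma$ at $\omega$. This gives \ref{R1}.

\medskip
\noindent\emph{A valley.} Put $k(\sigma)=1-\sigma(B)-\eta\sigma(D)\in[0,1]$. Let $g=\phi\circ\ell$, where
\[
\ell(\sigma,\omega)=k(\sigma)\big[1-(1-\eta)\omega(B)\big]+\eta\big(1-\sigma(B)\big)\omega(D)\in[0,1+\eta].
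\]
Again $\ell(B,\omega)=0$ for all $\omega$. If $\sigma(D)>y\geq\omega(D)$, then $k(\sigma)\geq(1-\eta)\sigma(D)>0$ and
\[
0<\ell(\sigma,\omega)\leq1-\eta\sigma(D)+\eta y<1.
\]
So $B$ beats $\sigma$ at $\omega$, which gives \ref{R1}.

At column $B$, the payoff is $h(\eta k(\sigma))$, which is strictly decreasing in $k(\sigma)$. So $B$ is a best reply to $B$. Moreover, if $\rho$ beats $\mix y$ at $B$, then $k(\rho)<1-\eta y$. In that case,
\[
\ell(\rho,\mix y)\leq k(\rho)+\eta y<1=\ell(\mix y,\mix y).
\]
Since $h\leq h(1)$ on $[0,1]$, $\rho$ does not beat $\mix y$ at $\mix y$. This gives \ref{R2}.

\medskip
\noindent\emph{A fan.} Put $t(\sigma)=\sigma(B)+\sigma(D)$. Let $g=\phi(v,x)$, where
\[
v(\sigma,\omega)=\tfrac13\big[t(\sigma)+\omega(B)\big(3-2t(\sigma)\big)-\omega(D)\big],\qquad x(\sigma,\omega)=\big(1-\omega(B)\big)\sigma(D).
\]
Note that $v\in[-\frac13,1]$ and $x\in[0,1]$.

For \ref{R1}, fix $\sigma$ with $\sigma(D)>y$, and restrict attention to $\omega$ with $\omega(D)\leq y$. Let $\rho^s=(1-s)A+sB$. For $s>y$, we have $v(\rho^s,\omega)>0$ and $x(\rho^s,\omega)=0$. When $s=t(\sigma)$, the strategies $\rho^s$ and $\sigma$ have the same $v$. By \ref{F3}, $\rho^s$ then beats $\sigma$ at every $\omega\neq B$, and the two tie at $B$. Now lower $s$ slightly. On the compact set where $\omega(B)\leq\frac34$, the strict inequality persists. Where $\omega(B)\geq\frac34$, lowering $s$ strictly raises $v$ and so, by \ref{F2}, the payoff. Hence $\rho^s$ beats $\sigma$ throughout.

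For \ref{R2}, note that $v(\sigma,\mix y)=\frac13(t(\sigma)-y)$. At $\mix y$, strategy $B$ has the largest $v$, which is non-negative, and it has $x=0$. By \ref{F1}--\ref{F3}, it is a best reply. At column $B$, the payoff is $h(1-t(\sigma)/3,0)$. So, if $\rho$ beats $\mix y$ at $B$, then $t(\rho)<y$. In that case, $v(\rho,\mix y)<0=v(\mix y,\mix y)$. By \ref{F1}, $\rho$ does not beat $\mix y$ at $\mix y$.
\end{proof}

\section{Robustness}\label{sec:robust}

The exact relays rely on ties between carefully chosen lotteries. This leaves open the possibility that termination holds generically. For smooth preferences, it does not.

Let $L=\Delta(Z)$, where $Z$ is a finite set of prizes. Call $V$ \textbf{smooth} if, on the relative interior of $L$, it is twice continuously differentiable and its derivative never vanishes. A $3\times3$ game is a point of $L^9\times L^9$.

\begin{theorem}\label{thm:open}
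Let $Z$ be finite, and let $V_1$ and $V_2$ be smooth preferences on $\Delta(Z)$ that violate independence. There is a non-empty open set of $3\times3$ games in which the pure procedure terminates at $1$ and the mixed procedure does not terminate.
\end{theorem}

The key is that a relay need not be exact. It is enough for its transfer function to be strictly increasing, and this can be made to survive perturbation. The next result is proved in the Appendix.

\begin{proposition}\label{pro:smooth}
Let $V$ be a smooth preference on $\Delta(Z)$ that violates independence. There is a non-empty open set of matrices, each of which is a relay with a strictly increasing transfer function $F:[0,1]\to(0,1)$. In each, $A$ is a best reply to $B$ and $B$ is a best reply to $A$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:open}]
Give each player $i$ any matrix from her open set, with the opponent's strategy as the column. Let $F_i$ be its transfer function. By \eqref{eq:global} and \eqref{eq:height}, $\Sigma_i^m$ has height $a_i^m$, where $a_i^0=1$ and $a_i^{m+1}=F_i(a_{-i}^m)$. We have $a_i^1<a_i^0$ for both players. Since $F_1$ and $F_2$ are strictly increasing, $a_i^{m+1}<a_i^m$ for all $m$. The pure procedure removes $D$ in round $1$, because $F_i(1)<1$. It never removes $A$ or $B$, because each is a best reply to the other.
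\end{proof}

Our constructions use lottery outcomes in order to reach an arbitrary violation of independence. We do not know whether Theorem \ref{thm:main} remains true if every cell of the game must contain a sure prize. But non-termination itself does not require chance moves. Take the prizes $0,10,20,30,31$ and the preference
\[
V(p)=\sum_z z\,p(z)-\tfrac12\big(2p(10)-p(30)-p(31)\big)^2.
\]
The derivative of $V$ with respect to $p(z)$ is strictly increasing in $z$, so $V$ is strictly increasing in first-order stochastic dominance. Consider the symmetric game in which the row player's prizes are as follows.
\[
\begin{array}{c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{A}&\multicolumn{1}{c}{B}&\multicolumn{1}{c}{D}\\ \cline{2-4}
A&20&0&31\\ \cline{2-4}
B&0&20&31\\ \cline{2-4}
D&10&10&30\\ \cline{2-4}
\end{array}
\]
Let $x$ and $y$ be the player's and the opponent's weights on $D$. Moving the weight $x$ equally to $A$ and $B$ changes the player's payoff by
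\[
x\big[2x(1-y)^2-y(1-2y)\big].
\]
This is positive whenever $x>y/2$. So members of $\Sigma_i^m$ put weight at most $2^{-m}$ on $D$. Now suppose the opponent treats $A$ and $B$ equally and has $0<y<\frac12$. Then the player's payoff depends only on $x$, and the displayed change is negative for small $x>0$. So she has a best reply that treats $A$ and $B$ equally and has $0<x\leq y/2$. By induction, $D$ retains positive weight in every round, and the mixed procedure does not terminate.

\section{Rationalizability}

Under expected utility, a strategy is undominated exactly when it is a best reply to some, possibly correlated, belief \citep{pearce}. Without independence, the two notions come apart. We now classify the lag for the procedures based on best replies.

A belief of player $i$ is a distribution $\mu\in\Delta(S_{-i})$, and it gives $\sigma_i$ the payoff $V_i(g_i(\sigma_i,\mu))$. A belief is \textbf{consistent with} a set of opponents' mixed profiles if it is a convex combination of the product distributions they induce.

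\begin{definition}
Let $P_i^0=S_i$ and $R_i^0=\Delta(S_i)$.
\begin{enumerate}
\item In \textbf{pure rationalizability}, $P_i^{m+1}$ is the set of strategies that maximize $i$'s payoff over $S_i$ for some belief in $\Delta(P_{-i}^m)$.
\item In \textbf{mixed rationalizability}, $R_i^{m+1}$ is the set of strategies that maximize $i$'s payoff over $\Delta(S_i)$ for some belief consistent with $R_{-i}^m$.
\end{enumerate}
\end{definition}

\noindent Both sequences are decreasing and non-empty. Define termination and the lag as before. Of the three shapes in Definition \ref{def:shapes}, only one now matters.

\begin{theorem}\label{thm:rat}
Fix continuous, non-constant preferences $V_1,\ldots,V_I$, with $I\geq2$, and let $N$ be the number of players whose preferences have a hill. Then the three conclusions of Theorem \ref{thm:main} hold, with pure and mixed rationalizability in place of the pure and mixed procedures.
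\end{theorem}

\begin{proof}
Suppose $V_i$ has no hill, and let $\sigma_i$ be a best reply to $\mu$. If $\rho_i\neq\sigma_i$ uses only strategies in the support of $\sigma_i$, then $\sigma_i$ is interior to a segment of $\Delta(S_i)$ that ends at $\rho_i$. By Lemma \ref{lem:nohill}(\ref{it:max}), $\rho_i$ is also a best reply to $\mu$. So each $R_i^m$ is a union of faces of $\Delta(S_i)$, and the maximum over $\Delta(S_i)$ is always attained in $S_i$.

Let $N=0$. Suppose $P_i^m\subseteq R_i^m\subseteq\Delta(P_i^m)$ for each $i$, as holds for $m=0$. Then the beliefs consistent with $R_{-i}^m$ are exactly those in $\Delta(P_{-i}^m)$. By the first paragraph, the same inclusions hold for $m+1$. So, for every $m$, $R^m$ determines $P^m$ and $P^m$ determines $R^{m+1}$, by rules that do not depend on $m$. Hence the lag is $0$ or $1$.

Let $N=1$, and let player $1$ have the hill. The sets $R_{-1}^m$ take finitely many values, so they are eventually constant. Then so are the sets $R_1^m$, and the lag is finite.

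It remains to exhibit the games. Give each player with a hill the relay built from it in the proof of Proposition \ref{pro:relay}. There, $B$ is a best reply to every column, $\mix y$ is a best reply to $\mix y$, and $B$ beats $\sigma$ at $\omega$ whenever $\sigma(D)>\omega(D)$. Also, taking the convex hull of a set preserves its height. So \eqref{eq:height} remains true when $U(\Omega)$ is replaced by the set of best replies to the convex hull of $\Omega$.

For $N\geq2$, use the game of Proposition \ref{pro:contest} with $\theta=0$. For $i=1,2$, the set $R_i^m$ has height $\lambda^m$, while $P_i^m=\{A,B\}$ for $m\geq1$.

For $N=1$, Lemma \ref{lem:nohill}(\ref{it:shape}) provides a segment on which $V_2$ is strictly increasing. So we can use the game from the proof of Theorem \ref{thm:main}(\ref{it:one}). Each strategy shown to survive there is now a best reply to a surviving strategy. Each strategy shown to be removed is beaten at every admissible belief and, in the pure procedure, is beaten by a pure strategy. So $P^m=\{A,B\}\times\{B,0\}$ for $m\geq2$, while $R_1^{2k}$ has height $(n-k)/n$ for $k=0,\ldots,n$.
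\end{proof}

To interpret the theorem, let $L$ be the finitely supported lotteries over a set of monetary prizes, and let $V$ be strictly increasing in first-order stochastic dominance. Then $V$ has a hill if and only if it strictly prefers some mixture of two lotteries to both of them.

Indeed, such a mixture yields a hill by Lemma \ref{lem:nohill}(\ref{it:max}). Conversely, a hill provides $p$, $q$ and $z=\frac12p+\frac12q$ with $V(z)\geq V(p)$ and $V(z)>V(q)$. By monotonicity, $q$ is not concentrated on the highest prize in the support of $z$. Obtain $q'$ by moving a little of the mass of $q$ up to that prize, so that still $V(q')<V(z)$. Then $\frac12p+\frac12q'$ is strictly better than $z$, and so strictly better than both $p$ and $q'$.

Thus, among such preferences, the one-round bound for rationalizability holds in every finite game if and only if no player ever strictly prefers to randomize.

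\newpage
\appendix

\section{Appendix}

The first lemma is standard for compact and continuous games. (See \citealp{ds} and the appendix of \citealp{ef}.) We include the argument to show that it does not use linearity.

\begin{lemma}\label{lem:global}
Each $\Sigma_i^m$ is non-empty and compact, and \eqref{eq:global} holds.
\end{lemma}

\begin{proof}
Proceed by induction on $m$. Let $E$ be the right side of \eqref{eq:global}. Since $\Sigma_{-i}^m$ is non-empty and compact,
\[
w(\rho_i,\sigma_i)=\min_{\sigma_{-i}\in\Sigma_{-i}^m}\big[u_i(\rho_i,\sigma_{-i})-u_i(\sigma_i,\sigma_{-i})\big]
\]
is continuous. So $E=\{\sigma_i:w(\rho_i,\sigma_i)\leq0\text{ for all }\rho_i\}$ is compact. Note that $w(\rho_i',\sigma_i)\geq w(\rho_i',\rho_i)+w(\rho_i,\sigma_i)$. So any maximizer of $w(\cdot,\sigma_i)$ lies in $E$. Thus $E$ is non-empty, and each $\sigma_i\notin E$ is beaten throughout $\Sigma_{-i}^m$ by a member of $E$.

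Finally, $E\subseteq\Sigma_i^m$. This is trivial for $m=0$. For $m\geq1$, it follows from \eqref{eq:global} for $m-1$ and $\Sigma_{-i}^m\subseteq\Sigma_{-i}^{m-1}$. Hence round $m+1$ keeps all of $E$ and removes the rest of $\Sigma_i^m$.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $K\subseteq L$ be the convex hull of a finite set. If an affine function $\xi$ ranks the relative interior of $K$ as $V$ does, then it ranks all of $K$ as $V$ does.
\end{lemma}

\begin{proof}
Let $q,q'\in K$ with $\xi(q)\leq\xi(q')$. Mix both with the same interior point, and let its weight tend to zero. This gives $V(q)\leq V(q')$. If $\xi(q)<\xi(q')$, choose interior points $z,z'$ with $\xi(q)<\xi(z)<\xi(z')<\xi(q')$. Then $V(q)\leq V(z)<V(z')\leq V(q')$.
\end{proof}

In the rest of the Appendix, $L=\Delta(Z)$ and all vectors are tangent to $L$. Write $V'$ and $V''$ for the first and second derivatives of $V$.

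\begin{lemma}\label{lem:twist}
If $V$ is smooth and violates independence, there are an interior lottery $p$ and vectors $e,d$ with
\[
V'(p)e=1,\qquad V'(p)d=0,\qquad V''(p)[e,d]=-1.
\]
\end{lemma}

\begin{proof}
Suppose that, at every interior $p$, $V'(p)d=0$ implies $V''(p)[\cdot,d]=0$. Then each directional derivative of the gradient of $V$ is parallel to the gradient. So the normalized gradient is a constant vector $\xi$. Along an interior segment from $q$ to $q'$, the derivative of $V$ then has the sign of $\xi\cdot(q'-q)$. By Lemma \ref{lem:boundary}, $V$ satisfies independence, a contradiction.

So there are $p$ and $d$ with $V'(p)d=0$ and $V''(p)[\cdot,d]\neq0$. Choose $e$ outside the kernels of both $V'(p)$ and $V''(p)[\cdot,d]$. Then rescale $e$ and $d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:smooth}]
Use coordinates $\sigma=(b,r)=(\sigma(B),\sigma(D))$ and $\omega=(\beta,y)=(\omega(B),\omega(D))$. Subscripts denote partial derivatives. For a matrix $g$ of interior lotteries, let $f=V\circ g$. This function is twice continuously differentiable near $T\times T$, jointly in $(\sigma,\omega)$ and the entries of $g$. We state four conditions on $g$, show that they hold on a non-empty open set, and show that they imply the result.

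\medskip
\noindent\emph{Step 1: The conditions.} The first condition is:
\begin{enumerate}[label=(\alph*)]
\item\label{ca} $f_b>f_r>0$ where $\beta=0$, and $f_b<f_r<0$ where $\beta\geq\frac34$.
\end{enumerate}
Assume it. Fix $\sigma=(b,r)$ with $r\geq\frac18$, and $\kappa\in[0,1]$. At column $B$, condition \ref{ca} gives
\[
f\big((b,\kappa r),B\big)\geq f(\sigma,B)\geq f\big((b+(1-\kappa)r,\kappa r),B\big),
\]
with strict inequalities if $\kappa<1$. So there is a unique $\gamma(\sigma,\kappa)\in T$ that puts weight $\kappa r$ on $D$ and ties with $\sigma$ at $B$. Note that $\gamma(\sigma,1)=\sigma$, and that $\gamma(\sigma,\kappa)$ puts positive weight on $B$ if $\kappa<1$. By the implicit function theorem, $\gamma$ is twice continuously differentiable, jointly in $(\sigma,\kappa)$ and $g$. Define
\[
\Phi(\sigma,\kappa,\omega)=-\frac1r\,\frac{\partial}{\partial\kappa}f\big(\gamma(\sigma,\kappa),\omega\big),\qquad\Psi=\frac{\Phi}{1-\beta}\quad\text{for }\beta<1.
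\]
Then $\Phi$ is continuously differentiable, jointly in its arguments and $g$, and it vanishes at $\omega=B$. The other three conditions are required for all $r\geq\frac18$ and $\kappa\in[0,1]$:
\begin{enumerate}[label=(\alph*),start=2]
\item\label{cb} $\Psi_b,\Psi_r,\Psi_\beta>0$ and $\Psi_y<0$ where $\beta\leq\frac14$.
\item\label{cc} $\Psi$ has a positive infimum over the region where $\frac14\leq\beta<1$.
\item\label{cd} Where $\beta=0$, $\Psi$ is negative at $\sigma=\mix{1/8}$ and positive at $\sigma=D$.
\end{enumerate}

\medskip
\noindent\emph{Step 2: The conditions define an open set.} Conditions \ref{ca}, \ref{cb} and \ref{cd} are strict inequalities between continuous functions on compact sets. For \ref{cc}, recall that $\Phi$ vanishes at $\omega=B=(1,0)$ for every matrix, and note that $|\beta-1|+|y|\leq2(1-\beta)$ on $T$. So, when $g$ is perturbed, $\Psi$ changes by at most twice the largest change in $\Phi_\beta$ or $\Phi_y$. Thus a small perturbation changes $\Psi$ by a uniformly small amount.

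\medskip
\noindent\emph{Step 3: The set is non-empty.} Take $p,e,d$ from Lemma \ref{lem:twist}. Put
\[
t=b+\frac r2,\qquad v=(1-\beta)t+\beta(3-t)-\frac{1+y}8,\qquad g(\sigma,\omega)=p+\varepsilon ve+\varepsilon^2(1-\beta)rd.
\]
For small $\varepsilon>0$, this is a matrix of interior lotteries. As $\varepsilon\to0$, $\varepsilon^{-1}(f_b,f_r)$ converges uniformly to $(1-2\beta)(1,\frac12)$. So \ref{ca} holds for small $\varepsilon$.

At column $B$, the lottery depends only on $t$. So $\gamma$ holds $t$ fixed, and
\[
\varepsilon^{-3}\Psi=-\varepsilon^{-1}\,V'\big(p+\varepsilon ve+\varepsilon^2(1-\beta)\kappa rd\big)\,d.
\]
Since $V'(p)d=0$ and $V''(p)[e,d]=-1$, the right side converges uniformly to $v$, and its first derivatives converge uniformly to those of $v$. It therefore suffices to check \ref{cb}--\ref{cd} for $v$, with a positive margin. Where $\beta\leq\frac14$,
\[
v_b=2v_r=1-2\beta\geq\tfrac12,\qquad v_\beta=3-2t\geq1,\qquad v_y=-\tfrac18.
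\]
Where $\beta\geq\frac14$, we have $v\geq2\beta-\frac14\geq\frac14$. Where $\beta=0$, we have $v\leq-\frac1{16}$ at $\mix{1/8}$ and $v\geq\frac14$ at $D$.

\medskip
\noindent\emph{Step 4: The conditions give a relay.} Let $g$ satisfy \ref{ca}--\ref{cd}. By \ref{ca}, $A$ is a best reply to $B$, and $B$ is a best reply to every $\mix y$, including $A$. Put
\[
\bar\Psi(\sigma,\kappa,\omega)=\int_0^1\Psi\big(\sigma,\kappa+s(1-\kappa),\omega\big)\,ds.
\]
This function inherits \ref{cb}--\ref{cd}. For $\beta<1$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:gain}
f\big(\gamma(\sigma,\kappa),\omega\big)-f(\sigma,\omega)=r(1-\beta)(1-\kappa)\,\bar\Psi(\sigma,\kappa,\omega).
\end{equation}
Let
\[
H(r,y)=\max_{\kappa\in[0,1]}\bar\Psi(\mix r,\kappa,\mix y).
\]
Then $H$ is continuous. By \ref{cb}, it is strictly increasing in $r$ and strictly decreasing in $y$. By \ref{cd}, $H(\frac18,y)<0<H(1,y)$. So $H(\cdot,y)$ has a unique zero $F(y)\in(\frac18,1)$, and $F$ is strictly increasing.

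For \ref{R1}, fix $\bar y\in[0,1]$ and $\sigma=(b,r)$ with $r>F(\bar y)$. Since $H(r,\bar y)>0$, continuity provides $\kappa<1$ with $\bar\Psi(\mix r,\kappa,\mix{\bar y})>0$. Consider any $\omega=(\beta,y)\neq B$ with $y\leq\bar y$. If $\beta\leq\frac14$, then \ref{cb} gives
\[
\bar\Psi(\sigma,\kappa,\omega)\geq\bar\Psi(\mix r,\kappa,\mix y)\geq\bar\Psi(\mix r,\kappa,\mix{\bar y})>0.
\]
If $\beta\geq\frac14$, then \ref{cc} gives $\bar\Psi(\sigma,\kappa,\omega)>0$. By \eqref{eq:gain}, $\rho=\gamma(\sigma,\kappa)$ beats $\sigma$ at each such $\omega$, and the two tie at $B$. Since $\rho\neq A$, we can move $\rho$ slightly toward $A$. On the compact set where $\beta\leq\frac34$ and $y\leq\bar y$, the strict inequality persists. Where $\beta\geq\frac34$, the move strictly raises the payoff, by \ref{ca}. So $\sigma$ is dominated against $\{\omega:\omega(D)\leq\bar y\}$.

For \ref{R2}, we have already seen that $B$ is a best reply to $\mix y$. Let $\sigma=\mix{F(y)}$, and suppose $\rho=(b,r)$ beats $\sigma$ at $B$. Since $f(\cdot,B)$ is strictly decreasing in both coordinates, $r<F(y)$. Put $\kappa=r/F(y)$. Then $\gamma(\sigma,\kappa)$ puts the same weight on $D$ as $\rho$ does, and more weight on $B$. Hence
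\[
f(\rho,\mix y)<f\big(\gamma(\sigma,\kappa),\mix y\big)\leq f(\sigma,\mix y).
\]
The first inequality follows from \ref{ca}, and the second from \eqref{eq:gain} and $H(F(y),y)=0$. So $\rho$ does not beat $\sigma$ at $\mix y$.
\end{proof}

\end{document}
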